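# A short proof of global error bounds for convex polynomial systems over polyhedra under an asymptotic condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a consistent finite system of convex polynomial inequalities over a polyhedron, subject to Ngai's asymptotic qualification condition. Firstly, we give a short proof of Ngai's theorem that such a system has a Lipschitzian global error bound if and only if the Abadie qualification condition holds at every solution. The proof uses only textbook convex analysis and involves no induction. Secondly, under the same asymptotic condition, we give an elementary proof of the Hölderian global error bound, with exponent $d^{-\min\{n,p\}}$ for $p$ polynomials of degree at most $d$ in $n$ variables. This exponent, already known for local bounds, is at least as large as Ngai's.

**Mathematics Subject Classification:** 49J52, 90C25, 90C31.

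**Key words:** Error bound, convex polynomial, Abadie condition, recession direction

## 1 Introduction

Given convex polynomials $f_1,\dots,f_p$ on $\mathbb R^n$ and a polyhedron
$$K=\{x\in\mathbb R^n:\ \langle a_j,x\rangle\le b_j,\ j=1,\dots,m\},$$
consider the system
$$x\in K,\qquad f_i(x)\le 0\quad (i=1,\dots,p). \tag{1}$$
Its solution set $S$ is assumed throughout to be nonempty. Write $f=\max_i f_i$ and $[t]_+=\max\{t,0\}$. A *global error bound with exponent* $\gamma\in(0,1]$ is an estimate
$$\operatorname{dist}(x,S)\le\tau\big([f(x)]_++[f(x)]_+^\gamma\big)\qquad\text{for all }x\in K, \tag{2}$$
with a constant $\tau>0$. It is called Lipschitzian when $\gamma=1$, and Hölderian in general. Such estimates underlie exact penalization and the analysis of convergence rates.

The subject began with Hoffman's theorem [7] on affine systems. Robinson [14] treated convex systems with a Slater point and a bounded solution set. For convex quadratic systems, Luo and Luo [11] removed the boundedness assumption, W. Li [10] characterized the Lipschitzian bound by the Abadie condition, and Wang and Pang [16] obtained Hölderian bounds. Polynomials of higher degree were studied by Yang [17] and G. Li [8, 9]. For these, an example of Shironin (see [3, Example 2.12]) shows that (2) can fail even under the Slater condition.

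Ngai [12] introduced an asymptotic condition $(\mathcal A_\infty)$, recalled in Section 3. His main theorem [12, Theorem 5] states that, under $(\mathcal A_\infty)$, the Lipschitzian global error bound is equivalent to the Abadie condition on $S$. His proof, the only one we know, rests on the subdifferential characterization of error bounds and on the local theorem of [10, 13]. It proceeds by induction on the dimension, and each step must transfer both $(\mathcal A_\infty)$ and the Abadie condition to a reduced system.

Under $(\mathcal A_\infty)$ alone, Ngai also proved (2) with exponent $2/((2d-1)^n+1)$, where $d$ is the largest degree [12, Theorem 11]. This takes two further inductions and Gwoździewicz's effective Łojasiewicz inequality [5]. The exponent for *local* bounds was improved by Borwein, Li and Yao [3]. Recently Yi, Li and Pong [18] obtained the local exponent $d^{-\min\{n,q\}}$ for $q$ inequalities, using an ordered decomposition of the constraints, a calculus of residual functions, and a growth estimate from [17].

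Our aim is to prove both of Ngai's theorems without assuming any error bound result. The key observation is that, under $(\mathcal A_\infty)$, a distant point violating (2) can be moved towards the origin so that it still violates (2). Hence it suffices to prove (2) on bounded sets. Moving points of least norm backwards along their limiting direction is a known device for proving the existence of minimizers; see Auslender and Teboulle [1] and Bertsekas and Tseng [2]. Here it is applied to the sets on which an error bound fails.

Section 3 contains this reduction and the Lipschitzian theorem. Section 4 treats the Hölderian case. We do not consider the supplementary estimates of [12, Theorems 7 and 12], whose coefficients depend on the derivatives of the $f_i$.

## 2 Preliminaries

We use the Euclidean norm. For a closed convex set $C$, let $\delta_C$ be its indicator function, $C^\infty$ its recession cone, and
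$$N(C,z)=\{u:\ \langle u,y-z\rangle\le0\ \text{ for all }y\in C\}$$
its normal cone at $z\in C$. The following facts are standard [6, 15].

- A point $z\in C$ is the projection of $x$ onto $C$ if and only if $x-z\in N(C,z)$.
- One has $K^\infty=\{v:\langle a_j,v\rangle\le0\text{ for all }j\}$. The cone $N(K,z)$ is generated by the $a_j$ with $\langle a_j,z\rangle=b_j$.
- If $h:\mathbb R^n\to\mathbb R$ is convex and $z\in K$, then $\partial(h+\delta_K)(z)=\partial h(z)+N(K,z)$.
- The subdifferential of a maximum of finitely many differentiable convex functions is the convex hull of the gradients of those attaining the maximum.
- (Carathéodory) A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.

The recession function of a convex function $h:\mathbb R^n\to\mathbb R$ satisfies, for every $x$,
$$h^\infty(v)=\lim_{t\to+\infty}\frac{h(x+tv)-h(x)}t=\sup_{t>0}\frac{h(x+tv)-h(x)}t \tag{3}$$
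(see [15, Theorem 8.5]). In particular $f^\infty=\max_i f_i^\infty$. If $\|x_k\|\to\infty$ and $u_k=x_k/\|x_k\|\to v$, then
$$h^\infty(v)\le\liminf_{k\to\infty}\frac{h(x_k)}{\|x_k\|}. \tag{4}$$
Indeed, convexity gives $(h(tu_k)-h(0))/t\le (h(x_k)-h(0))/\|x_k\|$ for $0<t\le\|x_k\|$. Let $k\to\infty$ and then take the supremum over $t$.

We need two well-known lemmas, and include their proofs. The first is Robinson's estimate [14]. For the second, see for instance [3, Fact 2.3].

**Lemma 1** *Let $h:\mathbb R^n\to\mathbb R$ be convex, let $C$ be a convex set, and let $y\in C$ satisfy $h(y)<0$. Then*
$$\operatorname{dist}\big(x,\{z\in C: h(z)\le0\}\big)\le\frac{\|x-y\|}{|h(y)|}\,[h(x)]_+\qquad\text{for all }x\in C.$$

*Proof.* Put $t=[h(x)]_+/([h(x)]_++|h(y)|)$. By convexity, the point $z=x+t(y-x)$ lies in $C$ and $h(z)\le0$. Its distance from $x$ is $t\|x-y\|$. □

**Lemma 2** *If $h$ is a convex polynomial and $h^\infty(v)=0$, then $h(x+tv)=h(x)$ for all $x\in\mathbb R^n$ and $t\in\mathbb R$.*

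*Proof.* The quotient in (3) is a polynomial in $t$ which tends to $0$ as $t\to+\infty$. Hence it vanishes identically. □

## 3 Lipschitzian global error bound

Ngai's asymptotic condition for (1) reads
$$(\mathcal A_\infty)\qquad v\in K^\infty,\ \ \max_{1\le i\le p} f_i^\infty(v)=0\quad\Longrightarrow\quad f_i^\infty(v)=0\ \text{ for all }i=1,\dots,p.$$
It enters our proofs only through the following proposition.

**Proposition 3** *Assume $(\mathcal A_\infty)$, let $\gamma\in(0,1]$, and put $r=[f]_++[f]_+^\gamma$. Suppose that for every bounded set $B\subseteq K$ there is $c>0$ such that $\operatorname{dist}(x,S)\le c\,r(x)$ on $B$. Then (2) holds for some $\tau>0$.*

*Proof.* Suppose first that $f^\infty(v)=-\alpha<0$ for some $v\in K^\infty$. By (3), $x+\alpha^{-1}[f(x)]_+v\in S$ for every $x\in K$, so (2) holds with $\tau=\|v\|/\alpha$. We may therefore assume that $f^\infty\ge0$ on $K^\infty$.

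If (2) fails for every $\tau$, then all the sets
$$V_k=\{x\in K:\ \operatorname{dist}(x,S)>k\,r(x)\},\qquad k=1,2,\dots,$$
are nonempty. Choose $x_k\in V_k$ with
$$\|x_k\|\le\inf_{x\in V_k}\|x\|+\tfrac12. \tag{5}$$
The hypothesis on bounded sets forces $\|x_k\|\to\infty$. Along a subsequence, $u_k=x_k/\|x_k\|$ converges to some $v\in K^\infty$. Since
$$f(x_k)\le r(x_k)<\frac{\|x_k\|+\operatorname{dist}(0,S)}k,$$
relation (4) gives $f^\infty(v)\le0$, and so $f^\infty(v)=0$. By $(\mathcal A_\infty)$ and Lemma 2, $f$ is constant on every line parallel to $v$. Thus $S+v\subseteq S$, and
$$\operatorname{dist}(x_k-v,S)=\operatorname{dist}(x_k,S+v)\ge\operatorname{dist}(x_k,S)>k\,r(x_k)=k\,r(x_k-v).$$
Moreover, $x_k-v\in K$ for large $k$. Indeed, if $\langle a_j,v\rangle=0$, the $j$th constraint is unaffected by the shift, and if $\langle a_j,v\rangle<0$, then $\langle a_j,x_k\rangle\to-\infty$. Hence $x_k-v\in V_k$ for large $k$. But
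$$\|x_k-v\|\le\|x_k-u_k\|+\|u_k-v\|=\|x_k\|-1+o(1),$$
which contradicts (5). □

System (1) satisfies the *Abadie qualification condition* (AQC) at $z\in S$ if
$$N(S,z)=\Big\{\sum_{i=1}^p\lambda_i\nabla f_i(z):\ \lambda_i\ge0,\ \lambda_if_i(z)=0\Big\}+N(K,z). \tag{6}$$
The inclusion $\supseteq$ always holds, by convexity.

It is convenient to list the functions $f_i$ and $\langle a_j,\cdot\rangle-b_j$ together as $g_1,\dots,g_q$, and to put $g=\max_i g_i$. Then
$$S=\{x\in\mathbb R^n:\ g(x)\le0\},\qquad [g]_+=[f]_+\ \text{ on }K. \tag{7}$$
In this notation, (6) says that $N(S,z)$ is generated by the gradients $\nabla g_i(z)$ with $g_i(z)=0$.

**Theorem 4** (Ngai [12, Theorem 5]) *Suppose that system (1) is consistent and satisfies $(\mathcal A_\infty)$. Then the following are equivalent.*

*(i) There is $\tau>0$ such that $\operatorname{dist}(x,S)\le\tau[f(x)]_+$ for all $x\in K$.*

*(ii) (AQC) holds at every point of $S$.*

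*Proof.* (i) ⇒ (ii). Let $z\in S$ and let $u\in N(S,z)$ be a unit vector. For $x\in K$ and $y\in S$ we have $\langle u,x-z\rangle\le\langle u,x-y\rangle\le\|x-y\|$. Minimizing over $y$ gives $\langle u,x-z\rangle\le\tau[f(x)]_+$. Therefore
$$u\in\partial\big(\tau[f]_++\delta_K\big)(z)=\tau\operatorname{conv}\big(\{0\}\cup\{\nabla f_i(z):f_i(z)=0\}\big)+N(K,z),$$
which proves (6).

(ii) ⇒ (i). For a nonempty set $I\subseteq\{1,\dots,q\}$, put $g_I=\max_{i\in I}g_i$ and $S_I=\{y\in\mathbb R^n: g_I(y)\le0\}$. Let $\mathcal I$ be the finite family of those $I$ for which $g_I$ takes a negative value. For each $I\in\mathcal I$, fix a point $y_I$ with $g_I(y_I)<0$.

Let $x\in K\setminus S$, and let $z$ be its projection onto $S$. By (AQC) and Carathéodory's theorem,
$$x-z=\sum_{i\in I}\lambda_i\nabla g_i(z),\qquad \lambda_i\ge0,\quad g_i(z)=0\quad(i\in I),$$
for some nonempty $I$ such that these gradients are linearly independent. By independence, there is $w$ with $\langle\nabla g_i(z),w\rangle=-1$ for all $i\in I$. Then $g_I(z+tw)<0$ for small $t>0$, so $I\in\mathcal I$.

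For $y\in S_I$, convexity gives $\langle x-z,y-z\rangle\le\sum_{i\in I}\lambda_ig_i(y)\le0$. Thus $z$ is also the projection of $x$ onto $S_I$. By Lemma 1 with $C=\mathbb R^n$ and by (7),
$$\operatorname{dist}(x,S)=\operatorname{dist}(x,S_I)\le\Big(\max_{J\in\mathcal I}\frac{\|x-y_J\|}{|g_J(y_J)|}\Big)[f(x)]_+. \tag{8}$$
The factor in parentheses is bounded on bounded sets, so Proposition 3 with $\gamma=1$ yields (i). □

The implication (i) ⇒ (ii) is classical. The fact that (AQC) gives a bound on bounded sets, reproved in (8), is due to W. Li [10]. Passing to subsystems is also a familiar step in this context; see [10, 13], and [4] for extensions.

**Corollary 5** ([12, Corollary 6]) *Assume $(\mathcal A_\infty)$, and suppose that $f(y)<0$ for some $y\in K$. Then statement (i) of Theorem 4 holds.*

*Proof.* Apply Lemma 1 with $h=f$ and $C=K$, and then Proposition 3 with $\gamma=1$. □

## 4 Hölderian global error bound

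By Proposition 3, it remains to find an estimate on bounded sets. The exponent below is essentially that of [18], and we do not claim it as new. As in [12, 3], we use multipliers to pass to a subspace. The simplification is that we examine a single constraint at each step, for which an elementary estimate in one variable suffices.

**Theorem 6** *Let $d\ge1$ and $p\ge0$ be integers. Let $g_1,\dots,g_q$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, of which at most $p$ are not affine. Put $g=\max_i g_i$ and $\gamma=d^{-\min\{n,p\}}$, and suppose that $S=\{x: g(x)\le0\}$ is nonempty. Then for every bounded set $B$ there is $c>0$ such that*
$$\operatorname{dist}(x,S)\le c\,[g(x)]_+^\gamma\qquad\text{for all }x\in B.$$

The proof relies on the following variant of a growth estimate of Yang [17, Theorem 4.3].

**Lemma 7** *Let $h$ be a convex polynomial on $\mathbb R^n$ of degree $e\ge1$ with $h(0)=0$. Then $h$ vanishes on a proper linear subspace $L$ with the following property: for every $R>0$ there is $c>0$ such that*
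$$\operatorname{dist}(x,L)^e\le c\max_{0\le t\le1}|h(tx)|\qquad\text{whenever }\|x\|\le R.$$

*Proof.* Let $L=\{v:\ h(x+tv)=h(x)\text{ for all }x\in\mathbb R^n,\ t\in\mathbb R\}$. This is a subspace on which $h$ vanishes, and it is proper because $h$ is not constant.

Write $h(tx)=\sum_{k=1}^e h_k(x)t^k$, where $h_k$ is homogeneous of degree $k$, and put $H=\sum_k|h_k|$. All norms on the space of univariate polynomials of degree at most $e$ are equivalent. Hence, with a constant $c_e$ depending only on $e$,
$$H(x)\le c_e\max_{0\le t\le1}|h(tx)|\qquad\text{for all }x. \tag{9}$$
If $H(x)=0$, then $h^\infty(x)=0$, and so $x\in L$ by Lemma 2. Thus $H$ has a positive minimum $\mu$ on the sphere of radius $R$ in $L^\perp$.

Now let $x\notin L$ with $\|x\|\le R$. Let $u$ be its projection onto $L^\perp$, and put $s=\|u\|/R\in(0,1]$. Since $h(tx)=h(tu)$ for all $t$,
$$H(x)=H(u)=\sum_{k=1}^e s^k|h_k(u/s)|\ge s^e\mu=\mu R^{-e}\operatorname{dist}(x,L)^e.$$
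Together with (9), this proves the lemma. □

*Proof of Theorem 6.* We use induction on $n$, the case $n=0$ being trivial. We may assume that $0\in S$ and that $B$ is a closed ball centred at $0$. Any constant $g_i$ is nonpositive and can be discarded; if no function remains, then $S=\mathbb R^n$. Since $g$ is bounded on $B$, an estimate on $B$ with one exponent implies an estimate with any smaller positive exponent. In particular, Lemma 1 settles the case where $g$ takes a negative value.

Suppose then that $g\ge0=g(0)$. Since $0\in\partial g(0)$, there are $\alpha_i\ge0$ with
$$\sum_i\alpha_i=1,\qquad \alpha_ig_i(0)=0\ \text{ for all } i,\qquad \sum_i\alpha_i\nabla g_i(0)=0.$$
By convexity, $\sum_i\alpha_ig_i\ge0$ on $\mathbb R^n$. Renumber so that $\alpha_1>0$, and put $h=g_1$ and $e=\deg h\ge 1$. From $h\le g$ and $0\le\alpha_1h+(1-\alpha_1)g$ we obtain $|h|\le g/\alpha_1$. Hence $h(0)=0$ and, by the convexity of $g$,
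$$|h(tx)|\le g(tx)/\alpha_1\le g(x)/\alpha_1\qquad(0\le t\le1).$$

Let $L$ be given by Lemma 7. For $x\in B$, let $w\in B\cap L$ be the projection of $x$ onto $L$. Lemma 7 and the Lipschitz continuity of $g$ on $B$ give
$$\|x-w\|\le c_1g(x)^{1/e},\qquad g(w)\le g(x)+c_2\|x-w\|\le c_3g(x)^{1/e}, \tag{10}$$
with constants independent of $x$.

Apply the induction hypothesis to the restrictions of the $g_i$ to $L$. If $e=1$, it gives an exponent at least $\gamma$. If $e>1$, then at most $p-1$ of the restrictions are not affine, because $h$ vanishes on $L$. Since also $\dim L\le n-1$, the exponent is then at least $d\gamma$. In both cases it lies in $[e\gamma,1]$, so
$$\operatorname{dist}(w,S)\le\operatorname{dist}(w,S\cap L)\le c_4\,g(w)^{e\gamma}.$$
Combining this with (10), we get
$$\operatorname{dist}(x,S)\le c_1g(x)^{1/e}+c_4c_3^{e\gamma}g(x)^\gamma\qquad\text{for all }x\in B.$$
As $1/e\ge\gamma$, the proof is complete. □

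**Theorem 8** *Suppose that system (1) is consistent and satisfies $(\mathcal A_\infty)$, and that the $f_i$ have degree at most $d$, where $d\ge1$. Then there is $\tau>0$ such that*
$$\operatorname{dist}(x,S)\le\tau\big([f(x)]_++[f(x)]_+^\gamma\big)\quad\text{for all }x\in K,\qquad\text{where }\gamma=d^{-\min\{n,p\}}.$$

*Proof.* By (7) and Theorem 6, the hypothesis of Proposition 3 is satisfied. □

The convexity of $t\mapsto t^n$ on $[0,\infty)$ gives
$$d^{\min\{n,p\}}\le d^n=\Big(\frac{(2d-1)+1}2\Big)^n\le\frac{(2d-1)^n+1}2.$$
Hence Theorem 8 contains [12, Theorem 11], and Theorem 6 contains the local result [12, Theorem 8]. The case of a compact solution set [12, Theorem 10] is included as well. Indeed, any $v\in K^\infty$ with $f^\infty(v)=0$ satisfies $S+v\subseteq S$. If $S$ is bounded, this forces $v=0$, so $(\mathcal A_\infty)$ holds.

Finally, the example in [3, Example 3.1] shows that the exponent in Theorem 8 cannot be increased when $d$ is even. Let $k=\min\{n,p\}$ and $K=\mathbb R^n$. Take $f_1=x_1^d$, $f_i=x_i^d-x_{i-1}$ for $2\le i\le k$, and $f_i=f_1$ for $k<i\le p$. Then $S=\{x: x_1=\dots=x_k=0\}$ and $(\mathcal A_\infty)$ holds. For $t>0$, any point with $x_i=t^{d^{k-i}}$ $(1\le i\le k)$ satisfies $f(x)=t^{d^k}$ and $\operatorname{dist}(x,S)\ge t$. Letting $t\downarrow0$ shows that (2) requires $\gamma\le d^{-k}$.
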